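\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{{\sf D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\sh}{{\hat{s}}}
\newcommand{\Yt}{{\tilde{Y}}}
\newcommand{\Zt}{{\tilde{Z}}}
\newcommand{\gt}{{\tilde{\gamma}}}
\def\eps{\epsilon}
\DeclareMathOperator\E{\sf E}
\DeclareMathOperator\Var{\sf Var}
\DeclareMathOperator\Cov{\sf Cov}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\re{Re}

\begin{document}
\title{Communication and Bayesian Estimation of Fixed States Without Message Side Information: Gaussian Channels With a Strong Communication Link}
\author{Claude}
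\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We study integrated sensing and communication (ISAC) over Gaussian multiple-input multiple-output (MIMO) channels in which the estimator of a fixed continuous state knows the codebook but not the message, and the rate may exceed what it can decode. Suppose that, in every input direction, the communication link is stronger than the sensing link by a factor of at least $4+3\gamma$, where $\gamma$ is the sensing signal-to-noise ratio (SNR). We determine the optimal tradeoff between rate and asymptotic mean-squared error (MSE) in two settings: open-loop coding for states that act by phase rotations, such as phase, delay, and angle, and general smooth states when the terminals know an arbitrarily fine finite quantization of the state. Superposition codes with fixed sample covariances are optimal. The converse rests on a new inequality between the Fisher information and the mutual information of an arbitrary code. For any strictly stronger communication link and a sensing channel of full column rank, we also find the open-loop MSE at capacity, provided that an explicit Fisher matrix is nonsingular. The factor $4+3\gamma$ cannot be lowered below $3+2\gamma$, and for nearly equal links non-Gaussian codes improve on our formula by an unbounded factor.
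\end{abstract}
\begin{IEEEkeywords}
Integrated sensing and communication, bistatic sensing, Fisher information, superposition coding, extremal inequality
\end{IEEEkeywords}

\section{Introduction}
An ISAC system uses one waveform both to carry data and to measure parameters such as range and angle, which typically stay fixed over a codeword. Seo \cite{Seo} found the optimal tradeoff between the data rate and the Bayesian MSE of such a state, and Y{\i}lmaz \emph{et al.} \cite{Yilmaz} treated MIMO channels. Both works give the message to the estimator. The code then affects sensing only through its composition or its sample covariance.

A bistatic sensor without a backhaul link does not have the message. Since echoes are weak, it often cannot decode it either. Yu \emph{et al.} \cite{Yu} identify this regime as a central difficulty of bistatic sensing and analyze an estimator for it. Song \emph{et al.} \cite{Song} optimize the Cram\'er--Rao bound (CRB) for Gaussian data plus a known sensing signal, and \cite[Thm.~A.4]{Quantum} gives a rate-MSE inner bound based on i.i.d.\ inputs. These results evaluate particular signals and do not bound what a better code could do. Matching converses are known when the state is i.i.d.\ over time \cite{Jiao, Peng}, where the distortion is a sum of per-letter terms. For a fixed discrete state, \cite{Chang} gives a bistatic inner bound.

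The obstacle for a fixed continuous state is that a code can reveal the state through structure that the estimator cannot decode. Parity checks \cite{Lechner} and rotational symmetries \cite{Viterbi} are classical examples. A converse must therefore control the Fisher information of a mixture over exponentially many arbitrary codewords. This work gives such a converse for Gaussian channels. The contributions are as follows.
\begin{itemize}
\item When the communication link is stronger by the factor $4+3\gamma$, we characterize the whole rate-MSE region for vector states (Thm.~\ref{thm:main}). This holds in open loop for states that act by phase rotations, and for general smooth states when the terminals know a quantized state. To our knowledge, it is the first exact rate-MSE region for a fixed state at rates that the estimator cannot decode.

\item The converse follows from an extremal inequality (Lem.~\ref{lem:key}). Under the same link condition, it assigns to any code a single covariance matrix that bounds both the Fisher information lost by the estimator and the rate in excess of what the estimator receives.

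\item For any strictly stronger communication link and a sensing channel of full column rank, we bound the open-loop MSE of all capacity-achieving codes. The bound is attained when its Fisher matrix is nonsingular (Thm.~\ref{thm:cap}).

\item The link condition is within $1.8$~dB of the best possible one. For phase estimation near capacity with nearly equal links, non-Gaussian codes are better by an unbounded factor, and we find the order of the optimal MSE (Thm.~\ref{thm:fail}).
\end{itemize}

The closest converse that we know is due to Bustin and Shamai \cite{Bustin}, who obtain the same rate expression in the scalar case under a constraint on the error in estimating the \emph{codeword}. There, as in \cite{Peng}, superposition is optimal without any SNR gap. Thm.~\ref{thm:fail} shows that estimating a fixed \emph{state} behaves differently. Our proof uses the missing-information identity \cite{Louis}, the martingale representation of Gaussian functionals, and the cut criterion of \cite{Karlin}. Making an estimate uncorrelated with the noise by removing its linear part is a device known from orthogonal approximate message passing \cite{Ma}. The use of fixed compositions to reduce estimation variance appears in multiterminal estimation \cite{Han}.

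\section{Formulation \& Preliminary}
\subsection{Formulation}
Logarithms are natural, $F^*$ is the conjugate transpose, and $\|\cdot\|$ is the Frobenius norm. For inputs $x_i\in\mathbb{C}^M$, the decoder and the estimator respectively observe
\begin{align*}
\Yt_i = Hx_i+\Zt_i, \qquad Y_i = G(S)x_i+\Sigma(S)^{1/2}Z_i\in\mathbb{C}^N, \qquad i=1,\dots,n,
\end{align*}
where the noises are independent $\CN(0,I)$ vectors. The state $S$ is drawn once from a continuous density $p$ on a compact box $\Sc\subset\mathbb{R}^d$, and $H$ does not depend on it. We assume that $\Sigma(s)\succ0$ and that $s\mapsto(G(s),\Sigma(s))$ is twice continuously differentiable and injective, with injective derivative.

A code of rate $R$ consists of
\begin{itemize}
\item at least $e^{nR}$ equiprobable messages $m$, independent of $S$,
\item codewords $x(m)\in\mathbb{C}^{M\times n}$ with $\frac1n x(m)x(m)^*\in\Qc$,
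\item a decoder $\hat m(\Yt^n)$, and
\item an estimator $\sh(Y^n)$, which is \emph{not} given $m$.
\end{itemize}
Here $\Qc$ is a compact convex set of positive semidefinite matrices that contains some $Q_0\succ0$, e.g., $\{Q\succeq 0:\tr Q\le P\}$. A pair $(R,\alpha)$ is achievable if there are codes of rate $R$ with vanishing average error probability and
\begin{align*}
\limsup_{n\to\infty}\max_m\; n\E\big[\|S-\sh(Y^n)\|^2\,\big|\,m\big]\le\alpha .
\end{align*}
The open-loop region $\Rc$ is the closure of the set of achievable pairs. This is the criterion of \cite{Seo} with the side information removed. Our converses hold even if the maximum over $m$ is replaced by the average.

We also consider \emph{quantized state knowledge}. The designer partitions $\Sc$ into finitely many boxes, independently of $n$, and all three terminals are told which box contains $S$. The closure of the set of pairs achievable with some partition is denoted by $\Rc_{\sf q}$. Clearly $\Rc\subseteq\Rc_{\sf q}$.

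Finally, a \emph{shift model} is one with $\Sigma=I$ and $G(s)=\exp(j\sum_k s_k\Omega_k)G_0$ for commuting Hermitian matrices $\Omega_k$. Diagonal $\Omega_k$ describe a carrier phase, a delay across subcarriers, or the direction cosine of an arrival at a linear array.

\subsection{Preliminary}
We use three standard facts.

First, the van Trees inequality \cite{VanTrees, Gill} states that for a smooth family with Fisher information matrix $J_n(s)$, and a smooth prior $\lambda$ that vanishes on the boundary of its support, every estimator satisfies
\begin{align}
\E_\lambda\|S-\sh\|^2\ge\tr\big(\E_\lambda[J_n(S)]+J_\lambda\big)^{-1}, \label{eq:vt}
\end{align}
where $J_\lambda$ is the Fisher information matrix of $\lambda$. For the product cosine-squared density $\lambda_\delta$ on $[-\delta,\delta]^d$, it equals $(\pi/\delta)^2I$.

Second, let $W_t$ be an $N\times n$ matrix of independent complex Brownian motions with $\CN(0,t)$ entries, independent of a random matrix $X$, and let $\Fc_t=\sigma(X,W_u:u\le t)$. For a real function $f$, define $\nabla f$ by $df=2\re\tr((\nabla f)^*dw)$. If $f(X,w)$ and its gradient in $w$ are continuous and of polynomial growth, It\^o's formula and isometry give
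\begin{align}
\E\Var\big(f(X,W_1)\,\big|\,X\big)=2\int_0^1\E\big\|\E[\nabla f(X,W_1)\,|\,\Fc_t]\big\|^2dt. \label{eq:ito}
\end{align}
Moreover, if a square-integrable $\varphi(X,W_1)$ has components $\varphi_k$ of Hermite degree $k$ in $W_1$, then
\begin{align}
\E\big\|\E[\varphi\,|\,\Fc_t]\big\|^2=\sum_{k\ge0}t^k\E\|\varphi_k\|^2 . \label{eq:hermite}
\end{align}

Third, for $Y_t=AX+W_t$ with $\E\|X\|^2<\infty$, de Bruijn's identity (equivalently, the I-MMSE relation \cite{Guo}) reads
\begin{align}
-\frac{d}{dt}I(X;Y_t)=\frac{nN}{t}-\E\|\rho_t\|^2,\qquad \rho_t:=\frac1t\E[W_t\,|\,Y_t]. \label{eq:debruijn}
\end{align}

\section{Main Result}
For a state $s$ and a direction $\xi\in\mathbb{R}^d$, let
\begin{align*}
A=\Sigma^{-1/2}G,\qquad B_\xi=\Sigma^{-1/2}\partial_\xi G,\qquad D_\xi=\Sigma^{-1/2}(\partial_\xi\Sigma)\Sigma^{-1/2},
\end{align*}
all evaluated at $s$. A subscript $k$ refers to the $k$-th coordinate direction. If the codeword $x$ is known, the score in direction $\xi$, written in terms of the noise matrix $Z=[Z_1\cdots Z_n]$, is
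\begin{align}
\ell_\xi(x,Z)=2\re\tr\big((B_\xi x)^*Z\big)+\tr(Z^*D_\xi Z)-n\tr D_\xi . \label{eq:score}
\end{align}
For $xx^*=nQ$, the Fisher information matrix is thus $nJ_\D(Q;s)$, where
\begin{align*}
\xi^TJ_\D(Q;s)\xi=2\tr(B_\xi QB_\xi^*)+\|D_\xi\|^2 .
\end{align*}
The loss caused by an undecoded signal of covariance $V\succeq0$ will be the matrix $\Lambda(V;s)$ defined by
\begin{align}
\xi^T\Lambda(V;s)\xi=\min_{K=K^*}\Big\{2\tr\big[(B_\xi-KA)V(B_\xi-KA)^*\big]+\|D_\xi-K\|^2\Big\}. \label{eq:Lambda}
\end{align}
The objective is a strictly convex quadratic in $K$. Its minimizer $K_\xi$ is therefore linear in $\xi$ and continuous in $(V,s)$. Write $C_F(Q):=\log\det(I+FQF^*)$, and call $(Q,V)$ \emph{feasible} if $Q\in\Qc$ and $0\preceq V\preceq Q$. Define
\begin{align*}
J(Q,V;s)&:=J_\D(Q;s)-\Lambda(V;s),\\
r(Q,V;s)&:=C_A(Q)-C_A(V)+C_H(V),\\
\alpha^\star(R;s)&:=\min\big\{\tr J(Q,V;s)^{-1}:(Q,V)\text{ feasible},\ r(Q,V;s)\ge R\big\}.
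\end{align*}
A singular $J$ or an empty constraint set gives the value $+\infty$. Taking $K=0$ in \eqref{eq:Lambda} shows that $\xi^TJ\xi\ge2\tr(B_\xi(Q-V)B_\xi^*)\ge0$. If $B_\xi=0$ and $\xi\ne0$, then $D_\xi\neq0$, and taking a small multiple of $D_\xi$ for $K$ gives $\xi^TJ\xi>0$. Hence
\begin{align}
Q-V\succ0\quad\Longrightarrow\quad J(Q,V;s)\succ0. \label{eq:pd}
\end{align}

The sensing SNR is $\gamma(s):=\max_{Q\in\Qc}\lambda_{\max}(AQA^*)$.

\begin{theorem}\label{thm:main}
Suppose that
\begin{align}
H^*H\succeq\big(4+3\gamma(s)\big)A(s)^*A(s)\qquad\text{for all }s\in\Sc. \label{eq:cond}
\end{align}
Then
\begin{align*}
\Rc\subseteq\Rc_{\sf q}=\big\{(R,\alpha)\in\mathbb{R}_+^2:\alpha\ge\E_S[\alpha^\star(R;S)]\big\}.
\end{align*}
For a shift model, $\alpha^\star(R;s)$ does not depend on $s$, and $\Rc=\Rc_{\sf q}$.
\end{theorem}

The matrix $V$ is the covariance of the layer that the estimator does not decode. For $V=0$ the estimator decodes everything, $J=J_\D$, and the MSE takes the form found in \cite{Seo, Yilmaz}. For $V\ne0$, the matrix $J$ is in general not the one obtained by treating the undecoded layer as i.i.d.\ Gaussian noise, because a code can fix the sample covariance of that layer at no cost in rate.

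\subsection{Proof of Thm.~\ref{thm:main}: Achievability}
\begin{proposition}\label{prop:ach}
Let $(Q,V)$ be feasible. Suppose that $H^*H\succeq A^*A$ and $J(Q,V;s)\succ0$ for all $s\in\Sc$. Then
\begin{align*}
\Big(\min_s r(Q,V;s),\ \E_S\big[\tr J(Q,V;S)^{-1}\big]\Big)\in\Rc .
\end{align*}
\end{proposition}
\begin{IEEEproof}
\textbf{Codebook:} Choose rates $R_1<\min_s\{C_A(Q)-C_A(V)\}$ and $R_2<C_H(V)$. A layer whose bound is zero has a single codeword and is not decoded. Draw independent $M\times n$ matrices $\Phi(m_1)$ and $\Psi(m_1,m_2)$ with i.i.d.\ $\CN(0,1)$ entries. Apply the Gram--Schmidt procedure to their $2M$ rows, those of $\Phi$ first, to obtain $\bar\Phi(m_1)$ and $\bar\Psi(m_1,m_2)$ with orthogonal rows of norm $\sqrt n$. Set $u=(Q-V)^{1/2}\bar\Phi$ and $x=u+V^{1/2}\bar\Psi$. Every codeword then satisfies
\begin{align}
uu^*=n(Q-V),\qquad (x-u)u^*=0,\qquad (x-u)(x-u)^*=nV. \label{eq:exact}
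\end{align}

\textbf{Decoding:} Consider the single-letter Gaussian model with input $(Q-V)^{1/2}\phi+V^{1/2}\psi$, where $\phi,\psi$ are independent $\CN(0,I)$ vectors. The estimator accepts $m_1$ if the joint sample covariance of $(\Phi(m_1),Y^n)$ is within $\eps$ of the covariance of $(\phi,y)$ in this model for some $s$.

Except with exponentially small probability, the sample covariance of the true $(\Phi,\Psi,Z)$ is as close to $I$ as we wish, and then so is the Gram--Schmidt transformation. On this event the true $m_1$ is accepted, whatever the state. A false $\Phi$ is independent of $Y^n$. The average $\frac1n\sum_i\log[p_s(\phi_i|y_i)/p(\phi_i)]$ is an affine function of the sample covariance, and it equals $C_A(Q)-C_A(V)$ at the model covariance. A change of measure and a union bound over a finite net of states thus show that a false $m_1$ is accepted with probability $O(\exp(-n[\min_s\{C_A(Q)-C_A(V)\}-O(\eps)]))$.

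The decoder finds $m_1$ by the same test, since $C_H(Q)-C_H(V)\ge C_A(Q)-C_A(V)$ by data processing. It subtracts $H(Q-V)^{1/2}\Phi(m_1)$ and finds $m_2$ likewise. For small $\eps$, all error probabilities decay exponentially. After selecting a codebook and discarding half of the messages, this holds for each message, on average over $S$. Since $\Sc$ is bounded, we may compute the MSE as if the estimator knew $u$.

\textbf{Estimation:} Prepend $n_0=\lceil n^{3/4}\rceil$ pilots with sample covariance $Q_0$. This preserves the asymptotic rate and, by convexity, the input constraint. Least squares and the residual sample covariance estimate $(G,\Sigma)$ with fourth-moment error $O(n_0^{-2})$. The map $s\mapsto(G,\Sigma)$ is bi-Lipschitz, so a minimum-distance estimate $\theta\in\Sc$ satisfies, uniformly in $s$,
\begin{align}
\E_s\|\theta-s\|^4=O(n^{-3/2}). \label{eq:pilot}
\end{align}
Evaluate $A,B_k,D_k,K_k$ at $\theta$, and let $\bar B_k=B_k-K_kA$. With $y=\Sigma(\theta)^{-1/2}[Y_1\cdots Y_n]$, form the statistics
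\begin{align*}
g_k=\tr(y^*K_ky)+2\re\tr\big((\bar B_ku)^*y\big),\qquad k=1,\dots,d.
\end{align*}
By \eqref{eq:exact}, for fixed $\theta$ neither $f_\theta(s):=\frac1n\E_s[g]$ nor $\frac1n\Cov_s(g)$ depends on the message or on $n$. When $s=\theta$, we have, up to additive constants,
\begin{align*}
g_k&=2\re\tr\big((K_kAx+\bar B_ku)^*Z\big)+\tr(Z^*K_kZ),\\
\ell_k-g_k&=2\re\tr\big((\bar B_k(x-u))^*Z\big)+\tr\big(Z^*(D_k-K_k)Z\big).
\end{align*}
Thus \eqref{eq:exact} gives $\Cov(\ell-g)=n\Lambda(V;\theta)$ and
\begin{align*}
\tfrac1n\Cov(\ell_k-g_k,g_l)=2\re\tr(K_lAV\bar B_k^*)+\tr\big((D_k-K_k)K_l\big)=0,
\end{align*}
where the last equality is the first-order condition in \eqref{eq:Lambda} for $K_k$ in the direction $K_l$. Hence $\Cov(g)=\Cov(g,\ell)=nJ$ with $J=J(Q,V;\theta)$. In particular, the Jacobian of $f_\theta$ at $\theta$ is $J$.

Let $\sh$ be the projection onto $\Sc$ of $\theta+J^{-1}(g/n-f_\theta(\theta))$. By Taylor's theorem, the error before projection is
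\begin{align*}
J^{-1}\big(g/n-f_\theta(s)\big)+O(\|\theta-s\|^2).
\end{align*}
Given $s$, the pilot observations are independent of the data block. So \eqref{eq:pilot} and continuity in $(\theta,s)$ give $n\E_s\|\sh-s\|^2\le\tr J(Q,V;s)^{-1}+o(1)$, uniformly in $s$ and in the message.
\end{IEEEproof}

In a shift model, changing $s$ multiplies $A$ and all $B_\xi$ on the left by the same unitary matrix, and $D_\xi=0$. Hence $r$ and $J$ do not depend on $s$, and Prop.~\ref{prop:ach} gives $(R,\alpha^\star(R))\in\Rc$ whenever $\alpha^\star(R)<\infty$.

For a general model, suppose that $\E_S[\alpha^\star(R;S)]<\infty$, and fix $\eps>0$. By data processing, $r(Q,V;s)\le C_H(Q)=r(Q,Q;s)$, so some $Q\in\Qc$ has $C_H(Q)\ge R$. For small $\delta>0$, the pair $((1-\delta)Q+\delta Q_0,(1-\delta)Q)$ has $r>R-\eps$ on all of $\Sc$, and its $\tr J^{-1}$ is bounded by \eqref{eq:pd}. For each cell of a partition, take the infimum of $\max_{\rm cell}\tr J^{-1}$ over feasible pairs with $\min_{\rm cell}r>R-\eps$. The resulting step functions are uniformly bounded. By continuity, their limit superior as the mesh vanishes is at most $\alpha^\star(R;s)$ at each $s$. Applying Prop.~\ref{prop:ach} in each cell, the reverse Fatou lemma, and $\eps\to0$ gives $(R,\E_S[\alpha^\star(R;S)])\in\Rc_{\sf q}$.

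\subsection{Proof of Thm.~\ref{thm:main}: Converse}
The factor $4+3\gamma$ comes from the following elementary inequality.

\begin{lemma}\label{lem:weight}
Let $e:[0,1]\to[0,\infty)$ be continuous, convex, and nondecreasing, with $\int_0^1e(t)dt=v$. If $0<a\le1/(4+3v)$, then
\begin{align*}
\int_a^1\frac{e(t)-v}{(v+t)^2}\,dt\le0 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $w$ be the probability density on $[0,1]$ proportional to $(v+t)^{-2}\mathbf{1}\{t\ge a\}$, and let $\mu$ be its mean. With $c=v+\frac{1+a}2$ and $z=\frac{1-a}{2c}$,
\begin{align*}
\mu+v=c\,(1-z^2)\frac{\operatorname{artanh}z}{z}=c\Big(1-\sum_{k\ge1}\frac{2z^{2k}}{4k^2-1}\Big)\le c-\frac{(1-a)^2}{6c}.
\end{align*}
So $\mu\le\frac12$ whenever $3ac\le(1-a)^2$. This is the inequality $a(7+a+6v)\le2$, which our hypothesis implies.

The set $\{w>1\}$ is an interval with endpoints $a$ and some $b\in(a,1]$. Let $l$ be the affine function that agrees with $e$ at $a$ and $b$. By convexity, $e\le l$ on $[a,b]$ and $e\ge l$ elsewhere, so $(e-l)(w-1)\le0$. Also, $\int_0^1 l\,(w-1)=l'\cdot(\mu-\frac12)\le0$ since $l'\ge0$. Adding the two gives $\int_0^1 ew\le v$, which is the claim.
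\end{IEEEproof}

The next lemma is the main step. We fix $s$ and omit it from the notation.

\begin{lemma}\label{lem:key}
Let $X\in\mathbb{C}^{M\times n}$ have finite moments of all orders, and let $Q=\frac1n\E[XX^*]$ and $q=\lambda_{\max}(AQA^*)$. Let $Y=AX+Z$ and $\Yt=HX+\Zt$, with the noises independent of $X$. Let $g_1,\dots,g_d$ be real $C^1$ functions that have polynomial growth together with their gradients, and put $g_\xi=\sum_k\xi_kg_k$. Suppose that $A^*A\preceq aH^*H$ with $a\in(0,1)$. Then there is a matrix $V$ with $0\preceq V\preceq Q$ such that
\begin{align}
\E\Var\big(\ell_\xi(X,Z)-g_\xi(Y)\,\big|\,X\big)&\ge n\,\xi^T\Lambda(V)\xi\qquad\text{for all }\xi, \label{eq:k1}\\
\tfrac1nI(X;\Yt)&\le C_H(Q)-\Big(\frac{1-a}{1+q}\Big)^2\tr\big(A(Q-V)A^*\big), \label{eq:k2}
\end{align}
and, if $a\le1/(4+3q)$,
\begin{align}
\tfrac1n\big[I(X;\Yt)-I(X;Y)\big]\le C_H(V)-C_A(V). \label{eq:k3}
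\end{align}
\end{lemma}

The idea is that if a statistic imitates the score of an informed estimator, then its gradient is an estimate of the codeword. Smoothing the gradient gives such an estimate at every lower noise level, and these estimates limit how much more information a stronger receiver can obtain.

\begin{IEEEproof}
Write $Z=W_1$ and $Y_t=AX+W_t$, so that $Y=Y_1$.

\textbf{Step 1 (construction of $V$):} Define
\begin{align*}
\hat K_k:=\tfrac1n\E[\nabla g_k(Y_1)W_1^*]=\tfrac1n\E\big[g_k(Y_1)(W_1W_1^*-nI)\big].
\end{align*}
The second expression follows from Gaussian integration by parts and shows that $\hat K_k$ is Hermitian. Let
\begin{align*}
F_{k,t}:=\E[\nabla g_k(Y_1)\,|\,\Fc_t]-\hat K_kY_t,
\end{align*}
and stack these matrices into $F_t\in\mathbb{C}^{dN\times n}$. This is an $\Fc_t$-martingale. It is a function of $Y_t$ alone, because $Y_1-Y_t$ is independent of $\Fc_t$. Since $\E[W_t|X,W_1]=tW_1$, we have $\E[\nabla g_k(Y_1)W_t^*]=nt\hat K_k$, and therefore
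\begin{align}
\E[F_tW_t^*]=0. \label{eq:orth1}
\end{align}
Let the deterministic matrix $L$ minimize $\int_0^1\E\|X-LF_t\|^2dt$, and put $T_t=LF_t$. The normal equations are
\begin{align}
\int_0^1\E[(X-T_t)F_t^*]\,dt=0. \label{eq:orth2}
\end{align}
Define
\begin{align*}
V(t):=\tfrac1n\E[(X-T_t)(X-T_t)^*],\qquad \Theta(t):=\tfrac1n\E[T_tT_t^*],\qquad V:=\int_0^1V(t)\,dt .
\end{align*}
By the martingale property, $\E[XT_t^*]$ does not depend on $t$. Together with \eqref{eq:orth2}, this gives
\begin{align}
Q-V=\int_0^1\Theta(t)\,dt=\tfrac1n\E[XT_u^*]\qquad\text{for every }u\in[0,1]. \label{eq:delta}
\end{align}
In particular $0\preceq V\preceq Q$. By \eqref{eq:hermite}, for every vector $b$ the functions $b^*V(t)b$ and $b^*\Theta(t)b$ are continuous, convex, and nondecreasing.

\textbf{Step 2 (proof of \eqref{eq:k1}):} Extend $\hat K_k$ and $F_{k,t}$ linearly to directions $\xi$, and let $\hat B=B_\xi-\hat K_\xi A$. By \eqref{eq:score}, $\nabla\ell_\xi=B_\xi X+D_\xi W_1$. Hence
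\begin{align*}
\E\Var(\ell_\xi-g_\xi|X)
&\stackrel{(a)}{=}2\int_0^1\E\big\|\hat BX-F_{\xi,t}+(D_\xi-\hat K_\xi)W_t\big\|^2dt\\
&\stackrel{(b)}{=}2\int_0^1\E\|\hat BX-F_{\xi,t}\|^2dt+n\|D_\xi-\hat K_\xi\|^2\\
&\stackrel{(c)}{\ge}2n\tr(\hat BV\hat B^*)+n\|D_\xi-\hat K_\xi\|^2\ \ge\ n\,\xi^T\Lambda(V)\xi .
\end{align*}
Here (a) is \eqref{eq:ito}, and (b) uses \eqref{eq:orth1} and $\E[XW_t^*]=0$. For (c), note that $\hat BX-F_{\xi,t}$ is the sum of $\hat B(X-T_t)$ and a fixed matrix times $F_t$, and that these two terms are orthogonal by \eqref{eq:orth2}. The last inequality holds because $\hat K_\xi$ is Hermitian.

\textbf{Step 3 (two information bounds):} Let $T'_t$ be a function of $Y_t$ with $\E[(X-T'_t)W_t^*]=0$, and let $V'(t)=\frac1n\E[(X-T'_t)(X-T'_t)^*]$. By \eqref{eq:orth1}, any scalar multiple of $T_t$ qualifies. We claim that for every $\bar V\succeq0$,
\begin{align}
\tfrac1n\big[I(X;Y_a)-I(X;Y_1)\big]\le C_{A/\sqrt a}(\bar V)-C_A(\bar V)+\int_a^1\tr\big[(A\bar VA^*+tI)^{-2}A(V'(t)-\bar V)A^*\big]dt, \label{eq:b1}
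\end{align}
and that, if $V'(a)\preceq\bar V$,
\begin{align}
\tfrac1n\big[I(X;\Yt)-I(X;Y_a)\big]\le C_H(\bar V)-C_{A/\sqrt a}(\bar V). \label{eq:b2}
\end{align}

For \eqref{eq:b1}, let $\Gamma_t=A\bar VA^*+tI$ and
\begin{align*}
\Xi_t=\Gamma_t^{-1}(Y_t-AT'_t)=\Gamma_t^{-1}\big(A(X-T'_t)+W_t\big).
\end{align*}
Since $\Xi_t$ is a function of $Y_t$, we have $\E\tr(\rho_t^*\Xi_t)=\frac1t\E\tr(W_t^*\Xi_t)=n\tr\Gamma_t^{-1}$. Thus
\begin{align*}
\E\|\rho_t\|^2\ge2\re\E\tr(\rho_t^*\Xi_t)-\E\|\Xi_t\|^2=n\tr\Gamma_t^{-1}-n\tr\big[\Gamma_t^{-2}A(V'(t)-\bar V)A^*\big].
\end{align*}
Integrating \eqref{eq:debruijn} over $[a,1]$ gives \eqref{eq:b1}.

For \eqref{eq:b2}, let $H'=(H^*H-A^*A/a)^{1/2}$ and $Y'=H'X+Z'$, with new independent standard noise $Z'$. The quantity $I(X;\Yt)$ depends on $H$ only through $H^*H$, so it equals $I(X;Y_a,Y')$. The left side of \eqref{eq:b2} is therefore $\frac1n[h(Y'|Y_a)-h(Z')]$. Estimate $X$ from $Y_a$ by $\hat X=T'_a+\Pi(Y_a-AT'_a)$, where $\Pi=\bar VA^*\Gamma_a^{-1}$. The error is $(I-\Pi A)(X-T'_a)-\Pi W_a$, and its second-moment matrix, averaged over the columns, is at most
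\begin{align*}
\hat V:=(I-\Pi A)\bar V(I-\Pi A)^*+a\Pi\Pi^* .
\end{align*}
The Gaussian maximum-entropy bound for $Y'-H'\hat X$ gives $\frac1n[h(Y'|Y_a)-h(Z')]\le C_{H'}(\hat V)$. Now $\hat V$ is the conditional covariance of a $\CN(0,\bar V)$ input given its output at noise level $a$. The chain rule for that Gaussian input gives $C_{H'}(\hat V)=C_H(\bar V)-C_{A/\sqrt a}(\bar V)$, which proves \eqref{eq:b2}.

\textbf{Step 4 (proof of \eqref{eq:k3}):} Take $T'_t=T_t$ and $\bar V=V$. Let $b_i$ be orthonormal eigenvectors of $AVA^*$, with eigenvalues $v_i\le q$, and put $e_i(t)=b_i^*AV(t)A^*b_i$. Each $e_i$ is convex and nondecreasing, with integral $v_i$ over $[0,1]$. The integral in \eqref{eq:b1} equals $\sum_i\int_a^1(e_i(t)-v_i)(v_i+t)^{-2}dt$, which is nonpositive by Lem.~\ref{lem:weight}. Monotonicity and Jensen's inequality give $V(a)\preceq V(\frac12)\preceq V$, so \eqref{eq:b2} applies. The sum of \eqref{eq:b1} and \eqref{eq:b2} yields \eqref{eq:k3}.

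\textbf{Step 5 (proof of \eqref{eq:k2}):} In \eqref{eq:b1}, take $T'_t=(1-a)T_t$ and $\bar V=Q$. By \eqref{eq:delta},
\begin{align*}
V'(t)-Q=-2(1-a)(Q-V)+(1-a)^2\Theta(t).
\end{align*}
In an eigenbasis of $AQA^*$, with eigenvalues $q_i\le q$, let $\Delta_i$ and $\theta_i(t)$ be the diagonal entries of $A(Q-V)A^*$ and $A\Theta(t)A^*$. The function $\theta_i$ is nondecreasing with $\int_a^1\theta_i\le\Delta_i$, while $(q_i+t)^{-2}$ is decreasing. Chebyshev's integral inequality gives
\begin{align*}
\int_a^1\frac{\theta_i(t)}{(q_i+t)^2}dt\le\frac{\Delta_i}{1-a}\int_a^1\frac{dt}{(q_i+t)^2}.
\end{align*}
So the integral in \eqref{eq:b1} is at most
\begin{align*}
-(1-a)\sum_i\Delta_i\int_a^1\frac{dt}{(q_i+t)^2}\le-\Big(\frac{1-a}{1+q}\Big)^2\sum_i\Delta_i .
\end{align*}
Adding \eqref{eq:b2}, used with $T'_t=0$ and $\bar V=Q$, and the bound $I(X;Y_1)\le nC_A(Q)$ gives \eqref{eq:k2}.
\end{IEEEproof}

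We now complete the converse under \eqref{eq:cond}, using Lem.~\ref{lem:key} with $a=1/(4+3\gamma(s))$. Let $\Ac(s)$ be the closed set of pairs $(R',J')$, with $J'$ symmetric, such that $R'\le r(Q,V;s)$ and $J'\preceq J(Q,V;s)$ for some feasible $(Q,V)$.

\textbf{Convexity of $\Ac(s)$:} Let $(Q_1,V_1)$ and $(Q_2,V_2)$ be feasible. Apply Lem.~\ref{lem:key} with $n=2$, independent columns $X_i\sim\CN(0,V_i)$, and $g_k(y)=\sum_iy_i^*K_k^{(i)}y_i$, where $K^{(i)}_k$ is the minimizer in \eqref{eq:Lambda} for $V_i$. The left side of \eqref{eq:k1} is then $\xi^T(\Lambda(V_1)+\Lambda(V_2))\xi$. We obtain $V\preceq\frac12(V_1+V_2)$ with
\begin{align*}
\Lambda(V)\preceq\tfrac12\sum_i\Lambda(V_i),\qquad C_H(V)-C_A(V)\ge\tfrac12\sum_i\big[C_H(V_i)-C_A(V_i)\big].
\end{align*}
Since $J_\D$ is affine and $C_A$ is concave, the feasible pair $(\frac12(Q_1+Q_2),V)$ dominates the midpoint. A closed midpoint-convex set is convex.

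\textbf{Fisher information of a code:} Let $(R,\alpha)$ be achievable with some partition, and fix a cell of positive probability. Let $X$ be uniform on the codebook of that cell, so that $Q_n=\frac1n\E[XX^*]\in\Qc$. Fano's inequality gives $I(X;\Yt)\ge n(R-\eps_n)$ with $\eps_n\to0$.

Let $J_n(s)$ be the Fisher information matrix of $Y^n$. The score of $Y^n$ at $s$ is $g_k=\E[\ell_k|Y^n]$. As the codebook is finite, $g_k$ satisfies the hypotheses of Lem.~\ref{lem:key} as a function of the whitened output. With $V=V_n(s)$ from the lemma,
\begin{align}
\xi^TJ_n(s)\xi=\E[\ell_\xi^2]-\E[(\ell_\xi-g_\xi)^2]\le\E[\ell_\xi^2]-\E\Var(\ell_\xi-g_\xi|X)\le n\,\xi^TJ(Q_n,V_n(s);s)\xi . \label{eq:fisher}
\end{align}
Moreover, \eqref{eq:k3} and $I(X;Y)\le nC_A(Q_n)$ give $R-\eps_n\le r(Q_n,V_n(s);s)$. Thus $(R-\eps_n,J_n(s)/n)\in\Ac(s)$ for every $s$ in the cell.

\textbf{From Fisher information to MSE:} Let $p_\delta(s_0)$ be the minimum of $p$ on the cube $s_0+[-\delta,\delta]^d$ if the cube lies in one cell, and zero otherwise. Then $\int p_\delta(s_0)\lambda_\delta(s-s_0)ds_0\le p(s)$, and $p_\delta\to p$ almost everywhere as $\delta\to0$. Let $\bar J_n(s_0)=\frac1n\int\lambda_\delta(s-s_0)J_n(s)ds$. Applying \eqref{eq:vt} on each cube and then Fatou's lemma,
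\begin{align}
\alpha\ge\int p_\delta(s_0)\liminf_{n\to\infty}\tr\Big(\bar J_n(s_0)+\frac{\pi^2}{n\delta^2}I\Big)^{-1}ds_0 . \label{eq:local}
\end{align}
Let $\omega=\omega(\delta)>0$ bound the variation of $r$, and of $J$ in operator norm, over any such cube and all feasible pairs. By uniform continuity we may take $\omega(\delta)\to0$. For every $s$ in the cube, $(R-\eps_n-\omega,J_n(s)/n-\omega I)\in\Ac(s_0)$. By convexity, the same holds with $\bar J_n(s_0)$ in place of $J_n(s)/n$. The limit inferior in \eqref{eq:local} is therefore at least
\begin{align*}
\min\big\{\tr(J(Q,V;s_0)+2\omega I)^{-1}:(Q,V)\text{ feasible},\ r(Q,V;s_0)\ge R-2\omega\big\}.
\end{align*}
The feasible set is compact and $\tr(\cdot)^{-1}$ is lower semicontinuous. So the limit inferior of this minimum as $\delta\to0$ is at least $\alpha^\star(R;s_0)$, and Fatou's lemma gives $\alpha\ge\E_S[\alpha^\star(R;S)]$. For the same reasons the right side is lower semicontinuous in $R$, so the bound extends to the closure $\Rc_{\sf q}$. This completes the proof of Thm.~\ref{thm:main}. \hfill\IEEEQED

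For multicarrier systems, only the SNR per subcarrier enters the link condition.

\begin{corollary}\label{cor:par}
Suppose that $H$, $G$, and $\Sigma$ are block diagonal, describing parallel subchannels, and that $\Qc$ constrains only the diagonal blocks of $Q$. Then Thm.~\ref{thm:main} holds with $Q$ and $V$ restricted to be block diagonal, both in $\alpha^\star$ and in $\gamma(s)$.
\end{corollary}
\begin{IEEEproof}
In the proof of Lem.~\ref{lem:key}, group the rows of $F_t$ by subchannel and restrict $L$ to be block diagonal. Replace $Q$, $\hat K_k$, $V(t)$, $V'(t)$, and $\Theta(t)$ by their block-diagonal parts. Then \eqref{eq:orth1}--\eqref{eq:delta} hold on the diagonal blocks. This suffices, because the maximum-entropy bounds can be applied to each subchannel separately, and every other use of these identities is a trace against a block-diagonal matrix. Also, $J_\D(Q;s)$ depends only on the diagonal blocks of $Q$. The rest of the proof is unchanged.
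\end{IEEEproof}

\subsection{Links of Comparable Strength}
Let $C=\max_{Q\in\Qc}C_H(Q)$ be the capacity. The communication-optimal point can be found without \eqref{eq:cond} and without state knowledge.

\begin{theorem}\label{thm:cap}
Suppose that $0\prec A(s)^*A(s)\prec H^*H$ for all $s$, and let $Q^\star$ be the unique maximizer of $C_H$ on $\Qc$. If $(C,\alpha)\in\Rc$, then
\begin{align*}
\alpha\ge\E_S\big[\tr J(Q^\star,Q^\star;S)^{-1}\big].
\end{align*}
This bound is attained if $J(Q^\star,Q^\star;s)$ is nonsingular for all $s$.
\end{theorem}
\begin{IEEEproof}
Achievability is Prop.~\ref{prop:ach} with $V=Q=Q^\star$. For the converse, compactness gives $a<1$ and $c>0$ with $cI\preceq A^*A\preceq aH^*H$ on $\Sc$. For codes of rate $R$, Fano's inequality and \eqref{eq:k2} give
\begin{align*}
\big[C-C_H(Q_n)\big]+c\Big(\frac{1-a}{1+\max_s\gamma(s)}\Big)^2\tr\big(Q_n-V_n(s)\big)\le C-R+\eps_n .
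\end{align*}
The function $C_H$ is strictly concave. Hence, if $R$ is close to $C$ and $n$ is large, both $Q_n$ and $V_n(s)$ are close to $Q^\star$, uniformly in $s$. Inequalities \eqref{eq:fisher} and \eqref{eq:local} do not use \eqref{eq:cond}. For any $\eps>0$ and all $R$ close enough to $C$, the former gives $J_n(s)/n\preceq J(Q^\star,Q^\star;s)+\eps I$ for large $n$. Substitute this into \eqref{eq:local} and let $\delta,\eps\to0$.
\end{IEEEproof}

Below capacity, some condition like \eqref{eq:cond} is necessary. We show this with two scalar models. Both have $\Qc=[0,1]$ and $\Yt=\sqrt{\gt}\,x+\Zt$, and we write $v$ for $V$.

In the \emph{noise-level model}, $Y=\sqrt\gamma\,x+\sqrt S\,Z$ with $S>0$. Evaluating \eqref{eq:Lambda} gives
\begin{align}
J(Q,v;s)=\frac1{s(s+2\gamma v)}. \label{eq:noise}
\end{align}
In the \emph{phase model}, $Y=\sqrt\gamma\,e^{jS}x+Z$, and $\Sc$ is shorter than $2\pi$. The minimizer in \eqref{eq:Lambda} is $K=0$, so $J=2\gamma(Q-v)$. For $\gt>\gamma$, solving $r(1,v)=R$ gives
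\begin{align}
\alpha^\star(R)=\frac{\gt(1+\gamma)-\gamma e^R}{2\gamma(1+\gamma)(1+\gt-e^R)},\qquad \log(1+\gamma)\le R<C=\log(1+\gt). \label{eq:phase}
\end{align}
With $\eta:=\log\frac{\gt(1+\gamma)}{\gamma(1+\gt)}$, it follows that $(C-R)\alpha^\star(R)\to\frac{e^\eta-1}{2(1+\gamma)}$ as $R\uparrow C$.

\begin{theorem}\label{thm:fail}
\emph{(a)} In the noise-level model, let $1<\gt/\gamma<3+2\gamma$, and let $\Sc$ be a sufficiently small interval around $1$. Then some $(R,\alpha)\in\Rc$ has $\alpha<\E_S[\alpha^\star(R;S)]$.

\emph{(b)} In the phase model with $\gt>\gamma$, let $\alpha_{\min}(R)=\min\{\alpha:(R,\alpha)\in\Rc\}$. Then, for every integer $k\ge1$,
\begin{align*}
\frac{(1-\gamma/\gt)^2}{2(1+\gamma)^2}\le\liminf_{R\uparrow C}\,(C-R)\,\alpha_{\min}(R)\le\frac{e^{k\eta}-1}{2k^2}.
\end{align*}
\end{theorem}

By (a), the factor in \eqref{eq:cond} can be improved by less than $3/2$, or $1.8$~dB. In (b), fix $\gamma$, let $\gt\downarrow\gamma$, and take $k=\lceil1.6/\eta\rceil$. The lower bound is $(0.5+o(1))\eta^2$, and the upper bound is eventually below $0.78\,\eta^2$. In contrast, \eqref{eq:phase} gives a value of order $\eta$, which is worse by an unbounded factor.

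\begin{IEEEproof}
(a) Let $a=\gamma/\gt$ and $w=\gamma v\in[0,\gamma]$. At $s=1$ it is optimal to take $Q=1$, and then
\begin{align*}
J=\frac1{1+2w},\qquad r=\log\frac{(1+\gamma)(1+w/a)}{1+w},\qquad \frac{dJ}{dr}=-\frac{2(a+w)(1+w)}{(1-a)(1+2w)^2}.
\end{align*}
The derivative of $dJ/dr$ in $w$ has the sign of $a(3+2w)-1$, which is positive near $w=\gamma$. So $1/\alpha^\star(R;1)$ is strictly convex in $R$ near capacity. Choose $v_1\ne v_2$ in this range, and apply Prop.~\ref{prop:ach} to pairs of channel uses with $Q=I$ and $V=\operatorname{diag}(v_1,v_2)$. Per channel use, $r$ and $J$ are the averages of their values at $v_1$ and $v_2$. This strictly improves on $\alpha^\star$ at $s=1$, and by continuity on a small interval around it.

(b) With $a=\gamma/\gt$, inequalities \eqref{eq:fisher} and \eqref{eq:k2} give
\begin{align*}
\tfrac1nJ_n(s)\le2\gamma\big(Q_n-V_n(s)\big)\le2\Big(\frac{1+\gamma}{1-a}\Big)^2(C-R+\eps_n).
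\end{align*}
The lower bound now follows from \eqref{eq:local}.

For the upper bound we adapt the $k$-th power estimator of \cite{Viterbi}. Let $f(x)=\re(x^k)\mathbf{1}\{|x|\le b\}$. For $X\sim\CN(0,1)$ and $\beta>0$, define
\begin{align*}
f_\beta(y)=\E[f(X)\,|\,\sqrt\beta X+Z=y],\qquad \kappa_\beta=\E\big[f_\beta(\sqrt\beta X+Z)^2\big].
\end{align*}
By symmetry, $f_\gamma(y)=\phi(|y|)\cos(k\arg y)$ for a bounded real function $\phi$. The posterior of $X$ is circular Gaussian, so the posterior mean of $X^k$ is the $k$-th power of the posterior mean of $X$. Hence $\kappa_\beta\to\frac{k!}2(\frac\beta{1+\beta})^k$ and $\kappa_\gt/\kappa_\gamma\to e^{k\eta}$ as $b\to\infty$.

Let $U$ be uniform on $\{\pm1\}$. Given $U$, let $X$ have density $1+\eps Uf(x)$ with respect to $\CN(0,1)$, where $0<\eps<b^{-k}$. The marginal of $X$ is then $\CN(0,1)$. Given $U$, the outputs have densities $1+\eps Uf_\gt(\tilde y)$ and $1+\eps Uf_\gamma(e^{-js}y)$ with respect to their Gaussian marginals. Use a random superposition code with i.i.d.\ clouds $U^n$ at a rate just below $I(U;Y)$, and conditionally i.i.d.\ satellites at a rate just below $I(X;\Yt|U)$. The decoder is reliable since $I(U;\Yt)\ge I(U;Y)$. The total rate approaches
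\begin{align}
C-I(U;\Yt)+I(U;Y)=C-\tfrac12\eps^2(\kappa_\gt-\kappa_\gamma)+O(\eps^4). \label{eq:ratek}
\end{align}

The estimator obtains $\theta$ from pilots as in \eqref{eq:pilot}. It accepts a cloud if
\begin{align*}
\sum_i\log\big(1+\eps u_if_\gamma(e^{-j\theta}Y_i)\big)\ge n\big(I(U;Y)-\delta\big).
\end{align*}
By Markov's inequality, a false cloud passes with probability at most $e^{-n(I(U;Y)-\delta)}$. By \eqref{eq:pilot} and Hoeffding's inequality, the true cloud fails with probability $o(1/n)$. For small $\delta$ we may thus treat $U^n$ as known.

Over the ensemble, and given $(s,\theta)$, the variables $U_i\phi(|Y_i|)\sin(k(\arg Y_i-\theta))$ are i.i.d.\ with mean $\eps\kappa_\gamma\sin(k(s-\theta))$ and second moment $\kappa_\gamma$. Divide their average by $\eps k\kappa_\gamma$, add $\theta$, and project onto $\Sc$. By \eqref{eq:pilot}, the ensemble MSE is at most $(\alpha+o(1))/n$, where $\alpha=1/(\eps^2k^2\kappa_\gamma)$.

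For any $\delta>0$, Markov's inequality shows that with probability at least $\frac\delta{1+\delta}-o(1)$, a given message has MSE at most $(1+\delta)\alpha/n$, power at most $1+\delta$, and vanishing error probability. Some codebook has this fraction of good messages. Keeping only those, with both receivers unchanged, costs no rate. The excess power is removed by starting from an input variance slightly below one and using continuity. Multiplying $\alpha$ by the rate loss in \eqref{eq:ratek} gives $(\kappa_\gt/\kappa_\gamma-1)/(2k^2)+O(\eps^2)$. Let $\eps\to0$ and then $b\to\infty$.
\end{IEEEproof}

\section{Numerical Evaluation}
Consider first the phase model with $\gamma=1$ and $\gt=15$. Condition \eqref{eq:cond} holds, so \eqref{eq:phase} is the exact open-loop tradeoff. The estimator can decode $1$ bit per channel use, while the capacity is $4$ bits. Table~\ref{tab:phase} compares the optimum with an estimator that knows the message. It also shows the scheme whose cloud layer is a known pilot, for which $R=\log(1+\gt v)$. Doubling the rate beyond what the estimator can decode raises the optimal MSE by only $8\%$. Near capacity, however, the normalized MSE of every code diverges.

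\begin{table}[ht]
\caption{Normalized MSE $\alpha$ for phase estimation with $\gamma=1$ and $\gt=15$}
\label{tab:phase}
\centering
\begin{tabular}{l|ccccc}
\hline
Rate (bits) & 1 & 2 & 3 & 3.5 & 3.9\\
\hline
Message known & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
Message unknown, optimal (Thm.~\ref{thm:main}) & 0.500 & 0.542 & 0.688 & 0.997 & 3.517\\
Known pilot plus undecoded data & 0.536 & 0.625 & 0.938 & 1.600 & 7.000\\
\hline
\end{tabular}
\end{table}

Next, consider multicarrier ranging with an unknown phase $S_1$ and delay $S_2$, restricted to a box without ambiguity. On subcarrier $l$, with frequency $\nu_l$,
\begin{align*}
Y_l=\sqrt{\gamma_l}\,e^{j(S_1+\nu_lS_2)}x_l+Z_l,\qquad \Yt_l=\sqrt{\gt_l}\,x_l+\Zt_l .
\end{align*}
The powers satisfy $\sum_lq_l\le P$ and $q_l\le q_{\max}$. Suppose that $\gt_l\ge(4+3q_{\max}\max_i\gamma_i)\gamma_l$ for all $l$. By Cor.~\ref{cor:par}, $\Rc$ consists of the pairs such that, for some admissible powers and some $0\le v_l\le q_l$,
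\begin{align*}
R\le\sum_l\log\frac{(1+\gamma_lq_l)(1+\gt_lv_l)}{1+\gamma_lv_l},\qquad
\alpha\ge\tr\bigg(2\sum_l\gamma_l(q_l-v_l)\begin{bmatrix}1&\nu_l\\ \nu_l&\nu_l^2\end{bmatrix}\bigg)^{-1}.
\end{align*}
In the optimal scheme, only the power that the estimator decodes contributes to ranging.

Finally, consider the noise-level model, a complex-valued relative of the spectrum sensing example in \cite{Seo}, with $\gamma/s<\gt$ on $\Sc$. By Thm.~\ref{thm:cap} and \eqref{eq:noise}, the optimal normalized MSE at capacity is $\E[S^2]+2\gamma\E[S]$. An informed estimator attains $\E[S^2]$. The CRB for i.i.d.\ Gaussian data gives $\E[(S+\gamma)^2]$, which overstates the optimum by $\gamma^2$. For $S$ uniform on $[1,2]$, $\gamma=10$, and any $\gt>10$, these three values are $32.3$, $2.3$, and $132.3$, respectively.

\section{Conclusion}
We characterized the rate-MSE tradeoff for a fixed state over Gaussian MIMO channels when the estimator lacks the message and the links satisfy \eqref{eq:cond}. The result holds in open loop for shift models, and with quantized state knowledge for general smooth models. In these cases, no code improves on one decodable layer combined with fixed sample covariances. For links of comparable strength, other codes can do much better. The full region when \eqref{eq:cond} fails remains open, as does the open-loop region of general models below capacity.

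\end{document}
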